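# Sharp bounds for recovery from unordered partial coefficients of generic exponential and convolution frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a generic frame for an $n$-dimensional space, any $2n$ unordered frame coefficients determine the signal. We show that for two basic shift-invariant families of frames the correct number is about $3n$. The coefficients are taken at distinct unknown points of $\mathbb Z^d$, the parameters of the frame are algebraically independent, and signals are recovered up to translation. For sums of $n\ge2$ exponentials, exactly $\max\{2n,3n-5\}$ unordered samples are needed. For the output of a single filter, $\max\{2n,3n-8\}$ unordered samples suffice on any fixed $n$-dimensional space of finitely supported signals, and for $n\ge2$ some spaces need that many. In both cases $2n$ samples suffice if their order is kept. For signals of length $n\ge6$ on $\mathbb Z$, no filter, generic or not, works with fewer than $3n-14$ unordered samples. The proofs rest on a sharp lower bound for the dimension of a span of differences of translates of two Laurent polynomials.

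*MSC:* 42C15, 94A12, 94A20

*Keywords:* Self-located robust frames; Unlabeled sensing; Dynamical sampling; Toeplitz matrices; Erasure recovery

## 1. Introduction

The redundancy of a frame protects a signal against the loss of coefficients, and also against the loss of their labels. Han and Sun [9] studied erasures at unknown locations and rearrangements of frame coefficients. Han, Lv and Sun [8] allowed both at once and introduced the following notion.

**Definition 1.1.** (See [8].) A frame $\{\varphi_i\}_{1\le i\le N}$ for $\mathcal H$ is *self-located robust* with respect to $m$-erasures if two signals must be equal whenever $N-m$ frame coefficients of the first coincide, in some order, with $N-m$ frame coefficients of the second.

They proved that a frame with independent continuous random entries has this property almost surely if $N-m\ge2n$, where $n=\dim\mathcal H$. The same bound was obtained by Unnikrishnan, Haghighatshoar and Vetterli [16] under the name of unlabeled sensing. It was extended to other families of transformations in [6,14,15], and the case where the order is kept was studied in [7]. These results concern frames without structure.

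In sampling problems the frame is seldom of this kind. Its vectors are usually shifts of one another, and the lost label is a time or a position [13]. We consider the two basic examples. For $\xi\in(\mathbb C\setminus\{0\})^d$ and $t\in\mathbb Z^d$, write $\xi^t$ for the corresponding monomial.

*Exponential frames.* Fix $\xi_1,\dots,\xi_n\in(\mathbb C\setminus\{0\})^d$. The coefficients and the translates of $f\in\mathcal H=\mathbb C^n$ are
$$Tf(t)=\sum_{j=1}^nf_j\xi_j^t,\qquad \tau_hf=(\xi_j^hf_j)_{1\le j\le n}.\tag{1.1}$$
This includes nonharmonic Fourier frames. It also includes dynamical sampling [1], where one measures $\langle G^tf,\varphi\rangle$ for a matrix $G$ with distinct eigenvalues $\xi_j$ and a vector $\varphi$ that is orthogonal to no eigenvector of $G$. We call the frame *generic* if the $nd$ coordinates of the $\xi_j$ are algebraically independent over $\mathbb Q$.

*Convolution frames.* Fix a filter $\varphi:\mathbb Z^d\to\mathbb C$ and an $n$-dimensional space $\mathcal H$ of finitely supported functions on $\mathbb Z^d$. Put
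$$Tf(t)=\sum_sf(s)\varphi(s+t),\qquad \tau_hf=f(\cdot-h).\tag{1.2}$$
We call the frame *generic* if the values of $\varphi$ are algebraically independent over a field $\mathbb F\subset\mathbb C$ that contains the entries of some basis of $\mathcal H$.

In both cases $T(\tau_hf)(t)=Tf(t+h)$. So when the positions are unknown, we can only hope to recover $f$ up to translation. Throughout the paper, $\mathbb Z^d$ is ordered lexicographically.

**Definition 1.2.** A *matching* of size $K$ is a family of pairs $(a_l,b_l)\in\mathbb Z^d\times\mathbb Z^d$, $1\le l\le K$, in which the $a_l$ are distinct and the $b_l$ are distinct. It is *ordered* if $a_l<a_k$ implies $b_l<b_k$.

**Definition 1.3.** We say that $K$ *unordered coefficients suffice* if, for every matching of size $K$ and all $f,g\in\mathcal H$, the equations
$$Tf(a_l)=Tg(b_l),\qquad1\le l\le K,\tag{1.3}$$
imply that $g=\tau_hf$ for some $h\in\mathbb Z^d$. We say that $K$ *ordered coefficients suffice* if this holds for every ordered matching of size $K$.

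If $K$ unordered coefficients suffice, then any $N$ sampling positions give a frame that is self-located robust, up to translation, with respect to $N-K$ erasures.

It is natural to expect that $K=2n$ works here as well. We show that it does not once $n$ is large enough, and we find the correct value. For $n\ge2$ and generic frames, the least sufficient numbers are as follows.

| | Known positions | Ordered | Unordered |
|---|---|---|---|
| Frames without structure [8,16] | $n$ | $2n$ | $2n$ |
| Exponential frames (Theorem 3.1) | $n$ | $2n$ | $\max\{2n,3n-5\}$ |
| Convolution frames, worst $\mathcal H$ (Theorem 4.1) | $n$ | $2n$ | $\max\{2n,3n-8\}$ |

Thus, for these frames, losing the positions costs $n$ extra coefficients and losing the order costs about $n$ more. The factor 3 comes neither from a poor filter nor from erasures. For signals of length $n$ and $2\le N\le3n-17$, every $N\times n$ Toeplitz matrix maps two signals that are not translates of each other to rearrangements of the same vector. The upper bounds also hold for sparse signals with unknown support.

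The closest earlier work is that of Hong and Tsakiris [10], who studied unlabeled sensing for subspaces with a Toeplitz basis. As far as we know, the number of coefficients needed to handle all rearrangements had not been determined for either (1.1) or (1.2). Recovery up to the action of a finite group from sorted coefficients is studied in [3,4], in a setting with a family of labeled windows and no erasures at unknown locations.

We use three classical ideas. These are the linear Cauchy–Davenport inequality (cf. [11]), the differentiation argument behind Terracini's lemma, and the study of spans of general lines on a scroll (cf. [5]). Our results concern uniqueness and stability, and we do not give a fast recovery algorithm.

The paper is organized as follows. In Section 2, we prove the inequality for Laurent polynomials that produces the factor 3. Sections 3 and 4 treat exponential frames and convolution frames, respectively. In Section 5, we show that the recovery is stable and give random and explicit examples.

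## 2. Spans of differences of translates

In this section, we bound the size of a matching in terms of the dimension of a space of Laurent polynomials, and we show that the bound is attained.

Let $\mathcal P=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$. We say that $q\in\mathcal P$ is a translate of $p\in\mathcal P$ if $q=z^hp$ for some $h\in\mathbb Z^d$. Given a matching, define
$$r(p,q)=\dim\operatorname{span}\{z^{a_l}p-z^{b_l}q:\ 1\le l\le K\}.$$

**Theorem 2.1.** *Let $p,q\in\mathcal P$, and suppose that $q$ is not a translate of $p$. Then for every matching of size $K$, with $r=r(p,q)$,*
$$K\le\max\{2r,\ 3r-3\}.\tag{2.1}$$
*Moreover, $K\le2r$ if the matching is ordered, or if $q$ is a scalar multiple of a translate of $p$.*

Before proving the theorem, we fix some notation. For $w\in\mathcal P\setminus\{0\}$, let $\operatorname{top}w$ and $\operatorname{bot}w$ be the largest and the smallest exponent occurring in $w$. By Gaussian elimination, the nonzero elements of an $r$-dimensional subspace have exactly $r$ different tops. The following consequence is well known.

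**Lemma 2.2.** *If $X,Y\subset\mathcal P$ are nonzero finite-dimensional subspaces, then the products $xy$ with $x\in X$ and $y\in Y$ span a space of dimension at least $\dim X+\dim Y-1$.*

**Proof.** Let $s_1<\dots<s_i$ and $t_1<\dots<t_j$ be the tops of $X$ and $Y$. Then $s_1+t_1<\dots<s_i+t_1<\dots<s_i+t_j$ are $i+j-1$ tops of products. □

**Proof of Theorem 2.1.** If $p=0$ or $q=0$, then $K=r$. So assume that both are nonzero. After multiplying $p$ and $q$ by monomials and shifting the $a_l$ and the $b_l$ accordingly, we may assume that $\operatorname{top}p=\operatorname{top}q=0$.

We call a pair $(a,b)$ of the matching a *row*, and use the same name for the nonzero polynomial $z^ap-z^bq$. Different pairs always count as different rows. Let $W$ be the span of the rows.

*Step 1. At most three rows have the same top.* Put $\delta=-\operatorname{top}(p-q)\ge0$. The top of the row $(a,b)$ is $\max\{a,b\}$ if $a\ne b$, and it is $a-\delta$ if $a=b$. Hence a row with top $t$ has one of the forms
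$$(t+\delta,t+\delta),\qquad(t,b)\ \text{with}\ b<t,\qquad(a,t)\ \text{with}\ a<t.\tag{2.2}$$
A matching contains at most one row of each form.

An ordered matching cannot contain both of the last two forms. If $q$ is a scalar multiple of $p$, then $\delta=0$, and the first form excludes the other two. In these cases $K\le2r$, which is the second assertion.

In general, deleting the rows with the largest top lowers $r$ by at least one and $K$ by at most three. By induction, (2.1) follows once we show that $K\le2r$ whenever $r\le3$.

*Step 2. A minimal counterexample.* Suppose that $K\ge2r+1$ and $r\le3$, with $r$ as small as possible. Then a proper subspace $W_0$ of $W$ contains at most $2\dim W_0$ rows.

Let $W'$ be the hyperplane of $W$ on which the coefficient at the largest top vanishes. Let $W''$ be the corresponding hyperplane for the smallest bottom. Each contains at most $2r-2$ rows. By Step 1 and the substitution $z\mapsto z^{-1}$, each omits at most three rows. Hence $K=2r+1$, and each omits exactly three rows.

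Put $D=\operatorname{bot}q-\operatorname{bot}p$. Exchanging $p$ and $q$ if necessary, we assume that $D\ge0$. Write $\operatorname{bot}^*w=\operatorname{bot}w-\operatorname{bot}q$. For a row $(a,b)$ we have
$$\operatorname{bot}^*(a,b)\ge\min\{a-D,b\},\quad\text{with equality if }a-b\ne D.\tag{2.3}$$
If $a-b=D$, then $\operatorname{bot}^*(a,b)=b+\delta'$ for a fixed $\delta'\ge0$. So, for some $t$ and $s$, the rows outside $W'$ and the rows outside $W''$ are, respectively,
$$\begin{aligned}
&U_0=(t+\delta,t+\delta),&&U_1=(t,b'),\ b'<t,&&U_2=(a',t),\ a'<t,\\
&V_0=(s+D-\delta',s-\delta'),&&V_1=(s+D,\beta),\ \beta>s,&&V_2=(\alpha,s),\ \alpha>s+D.
\end{aligned}$$
Since these rows belong to a matching, $\delta>0$ and $\delta'>0$. The substitution $z\mapsto z^{-1}$, followed by the normalization of the tops, preserves $D$, replaces $a-b$ by $D-(a-b)$, and exchanges $U_i$ with $V_i$. We refer to it as the symmetry.

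The top of $V_2$ is $\alpha$, so $\alpha\le t$. Therefore
$$s+D-\delta'<s+D<\alpha\le t<t+\delta.$$
Comparing first coordinates, we see that $U_0$ is none of the $V_i$, and that $U_1$ can only equal $V_2$. Comparing the signs of $a-b$, we see that $U_2$ can only equal $V_1$. In particular, $V_0\in W'\setminus W''$, and so $\dim(W'\cap W'')=r-2$.

Let $e\in\{0,1,2\}$ be the number of rows that occur both among the $U_i$ and among the $V_i$. Call the rows in $W'\cap W''$ *middle rows*. There are $K-6+e=2r-5+e$ of them, and there can be at most $2r-4$. Hence $e\le1$. By the symmetry, we may assume that $U_1\ne V_2$, that is, $V_2\in W'$.

*Step 3. The contradiction.* We have $\operatorname{top}V_0\le s+D-\delta'<\alpha=\operatorname{top}V_2$. Since $\dim W'\le2$, it follows that $r=3$ and $W'=\operatorname{span}\{V_0,V_2\}$. Every element of $W'$ that is not a multiple of $V_0$ has top $\alpha$. This applies to the $1+e$ middle rows, because $V_0\notin W''$. By (2.2), and since $V_2$ already has first coordinate $\alpha$, each middle row is
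$$(\alpha+\delta,\alpha+\delta)\quad\text{or}\quad(a,\alpha)\ \text{with}\ a<\alpha.\tag{2.4}$$
There are two cases.

(i). $e=1$. Then both rows in (2.4) occur. They are proportional, since $\dim(W'\cap W'')=1$. But by (2.3), the first has $\operatorname{bot}^*\ge\alpha+\delta-D$ and the second has $\operatorname{bot}^*=a-D$. This is impossible.

(ii). $e=0$. By (2.4), the middle row $(a,b)$ satisfies $a-b\le0$. Since $U_2\ne V_1$, the same argument applies after the symmetry and gives $D-(a-b)\le0$. Hence $D=0$, and the middle row is $(\alpha+\delta,\alpha+\delta)$. Together with $V_0$ it spans $W'$, so
$$W'=(p-q)\operatorname{span}\{z^{s-\delta'},z^{\alpha+\delta}\}.$$
The row $V_1=(s,\beta)$ lies in $W'$ and has top $\beta>\operatorname{top}V_0$. Thus $\beta=\alpha$, and
$$V_1+V_2=(z^s+z^\alpha)(p-q)\in W'.$$
This is impossible, because $s-\delta'<s<\alpha<\alpha+\delta$. □

The value $K=2r$ is attained by $p=1$, $q=-1$ and $r$ disjoint transpositions. Next we show that $3r-3$ is attained too. We identify $\mathbb Z$ with the first coordinate axis, write $z=z_1$, and put
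$$p_0=1-z^2+z^3,\qquad q_0=1-z+z^3.$$
Clearly $q_0$ is not a translate of $p_0$.

**Proposition 2.3.**

(i). *For every $r\ge2$, there is a matching of size $3r-3$ with $r(p_0,q_0)=r$.*

(ii). *Let $2\le N\le3r-5$, and let $I$ be a set of $N$ consecutive integers. Then there is a matching with $\{a_l\}=\{b_l\}=I$ and $r(p_0,q_0)\le r$.*

(iii). *The ordered matching $(l,2l)$, $1\le l\le K$, satisfies $r(p,z^hp)\ge K-1$ for all $p\ne0$ and $h\in\mathbb Z^d$.*

**Proof.** (i). Direct expansion gives
$$\begin{aligned}
z^{-1}p_0-z^{-1}q_0&=1-z,\\
p_0-zq_0&=(1-z)(1+z^3),\\
z^4p_0-q_0&=-(1-z)(1+z^3+z^6).
\end{aligned}$$
Take the pairs
$$\begin{aligned}
&(3j-1,\,3j-1),&&0\le j\le r-1,\\
&(3j,\,3j+1),&&0\le j\le r-2,\\
&(3j+4,\,3j),&&0\le j\le r-3.
\end{aligned}$$
Modulo 3, the first coordinates of the three families are $2,0,1$, and the second coordinates are $2,1,0$. So this is a matching of size $3r-3$. Its rows span $(1-z)\operatorname{span}\{z^{3j}:0\le j\le r-1\}$.

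(ii). Choose $\rho$ with $2\le\rho\le r-1$ and $3\rho-4\le N\le3\rho-2$, and take the matching of (i) with $\rho$ in place of $r$. Its first coordinates cover $\{-1,\dots,3\rho-4\}$ except for $1$. Its second coordinates cover the same set except for $3\rho-6$. Adding the pair $(1,3\rho-6)$ gives a permutation of $3\rho-2$ consecutive integers, with $r(p_0,q_0)\le\rho+1$. Both endpoints are fixed, so either or both may be deleted. A common shift of all pairs does not change $r(p_0,q_0)$.

(iii). At most one of the binomials $z^{a_l}-z^{b_l+h}$ vanishes. The others have distinct tops, because the matching is ordered. □

## 3. Self-located robust exponential frames

In this section, $T$ and $\tau_h$ are given by (1.1). The main result is the following.

**Theorem 3.1.** *Consider a generic exponential frame with $n\ge2$. Any $n$ coefficients at known positions determine the signal. Moreover,*

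(i). *$K$ ordered coefficients suffice if and only if $K\ge2n$;*

(ii). *$K$ unordered coefficients suffice if and only if $K\ge\max\{2n,3n-5\}$.*

### 3.1. Characterization of ambiguous signals

Let $\mathcal P_{\mathbb Q}$ be the set of Laurent polynomials with rational coefficients. Extend $\xi_1,\dots,\xi_n$ to a sequence $\xi_0,\xi_1,\xi_2,\dots$ whose coordinates are algebraically independent over $\mathbb Q$.

For $w=(w_1,\dots,w_K)\in\mathcal P_{\mathbb Q}^K$, let $E_w\subset\mathbb C^K$ be the span of all the values $w(\xi)$. It is spanned by the coefficient vectors of $w$, which are rational. Its dimension is that of $\operatorname{span}\{w_1,\dots,w_K\}$. In particular, $E_w=\mathbb C^K$ if $w=(z^{a_l})_l$ or $w=(z^{b_l})_l$ for a matching.

**Lemma 3.2.** *Let $w\in\mathcal P_{\mathbb Q}^K$.*

(i). *Let $E\subset\mathbb C^K$ be spanned by vectors with entries in $\mathbb Q(\xi_i:i\ne j)$. If $w(\xi_j)\in E$, then $E_w\subset E$.*

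(ii). *Let $E$ be spanned by rational vectors. If $\dim((E_w+E)/E)\ge k$, then $w(\xi_1),\dots,w(\xi_k)$ are linearly independent modulo $E$.*

**Proof.** In (i), the space $E$ is cut out by linear forms over $\mathbb Q(\xi_i:i\ne j)$. Applying such a form to $w$ gives a Laurent polynomial over this field which vanishes at $\xi_j$, and hence vanishes identically. For (ii), apply (i) to $E+\operatorname{span}\{w(\xi_i):1\le i<j\}$ for $j=1,\dots,k$. □

The next result shows that, beyond $2n-1$ coefficients, every solution of (1.3) comes from a pair of Laurent polynomials.

**Theorem 3.3.** *Consider a generic exponential frame and a matching of size $K\ge2n$. Suppose that (1.3) has a solution $(f,g)\ne(0,0)$. Then there are nonzero $p,q\in\mathcal P_{\mathbb Q}$ with $r(p,q)\le n-1$ such that every solution has the form*
$$f_j=u_jp(\xi_j),\qquad g_j=u_jq(\xi_j),\qquad1\le j\le n,\tag{3.1}$$
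*for some $u\in\mathbb C^n$.*

*Conversely, for a matching of any size, if $p,q\in\mathcal P_{\mathbb Q}$ are nonzero and $r(p,q)\le n-1$, then (1.3) has a solution of the form (3.1) with $u\ne0$.*

**Proof.** For signals of the form (3.1), the system (1.3) reads $\sum_ju_jw(\xi_j)=0$, where
$$w=(z^{a_l}p-z^{b_l}q)_{1\le l\le K}.$$
Since $\dim E_w=r(p,q)$, the converse is clear.

For the direct statement, define
$$M_j:\mathbb C^2\to\mathbb C^K,\qquad M_j(x,y)=(x\xi_j^{a_l}-y\xi_j^{b_l})_{1\le l\le K},$$
and let $L_j$ be the range of $M_j$. Then (1.3) says that $\sum_{j=1}^nM_j(f_j,g_j)=0$. The rank of a matrix whose entries are Laurent polynomials over $\mathbb Q$ in the $\xi_j$ does not change when the $\xi_j$ are permuted. We use this symmetry freely.

First we find $p$ and $q$. If the $M_j$ are not injective, then $a_l-b_l$ equals a constant $h$. We take $p=1$ and $q=z^h$, so that $r(p,q)=0$.

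Now assume that the $M_j$ are injective. Let $k$ be the least integer for which the sum $L_1+\dots+L_k$ is not direct. Then $2\le k\le n$. Write $L_I=\sum_{i\in I}L_i$. For every set $I$ of $k-1$ positive integers, the symmetry gives $L_0\cap L_I\ne\{0\}$.

If $J$ is a set of $k$ positive integers, then $\dim L_J\le2k-1<K$. By Lemma 3.2(i), $(\xi_0^{a_l})_l\notin L_J$. Hence $L_0\cap L_J$ has dimension at most one, and so it equals $L_0\cap L_I$ for every $I\subset J$ with $|I|=k-1$. Any two sets of size $k-1$ are connected by exchanging one element at a time. Therefore the line $\ell=L_0\cap L_I$ does not depend on $I$.

The line $M_0^{-1}\ell\subset\mathbb C^2$ is defined over $\mathbb Q(\xi_0,\xi_i:i\in I)$ for every $I$. For two disjoint sets $I$, these fields intersect in $\mathbb Q(\xi_0)$. So $M_0^{-1}\ell$ is spanned by $(p(\xi_0),q(\xi_0))$ for some $p,q\in\mathcal P_{\mathbb Q}$, and $\ell$ is spanned by $w(\xi_0)$.

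By the symmetry, $L_j\cap L_I$ is spanned by $w(\xi_j)$ whenever $j\notin I$ and $|I|=k-1$. Take a nontrivial relation $v_1+\dots+v_k=0$ with $v_j\in L_j$. Each $v_j$ is then a multiple of $w(\xi_j)$, so $w(\xi_1),\dots,w(\xi_k)$ are linearly dependent. By Lemma 3.2(ii), $r(p,q)\le k-1\le n-1$. Since $r(p,q)<K$, both $p$ and $q$ are nonzero.

It remains to prove (3.1), in either case. Given a solution, write
$$(f_j,g_j)=u_j\,(p(\xi_j),q(\xi_j))+(0,y_j).$$
Then $\sum_jy_j(\xi_j^{b_l})_l\in E_w$. Since $K-\dim E_w\ge n$, Lemma 3.2(ii) gives $y_j=0$ for all $j$. □

### 3.2. The number of coefficients

We are now ready to prove the main result of this section.

**Proof of Theorem 3.1.** The statement on known positions is Lemma 3.2(ii) with $w=(z^{a_l})_{1\le l\le n}$ and $E=\{0\}$.

Sufficiency. Let $K\ge2n$, and let $f,g$ satisfy (1.3), where $g$ is not a translate of $f$. Take $p,q$ from Theorem 3.3. By (3.1), $q=z^hp$ would give $g=\tau_hf$. So Theorem 2.1 applies with $r\le n-1$. For an ordered matching it gives $K\le2n-2$, which is false. In general it gives $K\le\max\{2n-2,3n-6\}$, which is false under the condition in (ii).

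Necessity. For the ordered matching $(l,2l)$, $1\le l\le2n-1$, the system (1.3) has more unknowns than equations. So it has a solution $(f,g)\ne(0,0)$. Suppose that $g=\tau_hf$. Then $\sum_jf_jw(\xi_j)=0$ for $w=(z^{a_l}-z^{b_l+h})_l$. By Proposition 2.3(iii), $\dim E_w\ge2n-2\ge n$. Lemma 3.2(ii) gives $f=0$, and hence $g=0$, a contradiction. Thus $2n-1$ ordered coefficients do not suffice.

For $n\ge3$, apply Proposition 2.3(i) with $r=n-1$ and the converse part of Theorem 3.3. We get a matching of size $3n-6$ and a solution (3.1) with $(p,q)=(p_0,q_0)$ and $u\ne0$. If $g=\tau_hf$, then $q_0-z^hp_0$ vanishes at some $\xi_j$, which is impossible. Thus $3n-6$ unordered coefficients do not suffice. □

**Remark 3.4.** The same argument with Proposition 2.3(ii) shows that ambiguity occurs without any erasures, for $N$ consecutive positions with $2\le N\le3n-8$.

**Remark 3.5.** The sufficiency in Theorem 3.1 extends to signals with at most $n$ nonzero entries, for a generic exponential frame with any number of points $\xi_j$. Indeed, suppose that (1.3) holds with $K\ge2n$ and $f_j\ne0=g_j$. Then $(\xi_j^{a_l})_l$ lies in the span of at most $2n-1$ vectors that do not involve $\xi_j$, contrary to Lemma 3.2(i). So $f$ and $g$ have the same support, and the theorem applies.

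## 4. Self-located robust convolution frames

In this section, $T$ and $\tau_h$ are given by (1.2). We identify a finitely supported signal $f$ with $\sum_sf(s)z^s\in\mathcal P$. We write $\varphi[\,\cdot\,]$ for the linear functional on $\mathcal P$ with $\varphi[z^t]=\varphi(t)$. Then $\tau_hf=z^hf$, and (1.3) becomes
$$\varphi[z^{a_l}f-z^{b_l}g]=0,\qquad1\le l\le K.\tag{4.1}$$

**Theorem 4.1.** *Let $n\ge2$.*

(i). *For a generic convolution frame, any $n$ coefficients at known positions determine the signal, and $K$ ordered coefficients suffice if and only if $K\ge2n$.*

(ii). *For a generic convolution frame, $\max\{2n,3n-8\}$ unordered coefficients suffice.*

(iii). *If the values of $\varphi$ are algebraically independent over $\mathbb Q$, then $2n$ ordered coefficients, or $\max\{2n,3n-8\}$ unordered coefficients, also suffice on the set of all signals with at most $n$ nonzero entries.*

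(iv). *For $n\ge4$, there is an $n$-dimensional space $\mathcal H$ on which $3n-9$ unordered coefficients do not suffice, whatever the filter.*

(v). *Let $d=1$, $n\ge6$ and $\mathcal H=\operatorname{span}\{1,z,\dots,z^{n-1}\}$. Whatever the filter, $3n-15$ unordered coefficients do not suffice. Moreover, for any $N$ consecutive positions with $2\le N\le3n-17$, there are two signals, not translates of each other, whose $N$ coefficients are rearrangements of each other.*

After the columns are reversed, the matrices in the last statement are exactly the $N\times n$ Toeplitz matrices.

### 4.1. Characterization of ambiguous matchings

To cover sparse signals, we let $f$ and $g$ lie in different spaces. Let $\mathcal H,\mathcal H'\subset\mathcal P$ have dimension at most $n$, and suppose that both have bases with coefficients in $\mathbb F$. For $(p,q)\ne(0,0)$, put
$$\kappa(p,q)=\dim\{(f,g)\in\mathcal H\times\mathcal H':\ pg=qf\}.$$
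Clearly $\kappa(p,q)\le n$.

**Theorem 4.2.** *Fix a matching of size $K$.*

(i). *If $r(p,q)<\kappa(p,q)$, then for every filter, (4.1) has a nonzero solution $(f,g)\in\mathcal H\times\mathcal H'$ with $pg=qf$.*

(ii). *Suppose that $K\ge2n$ and that the values of $\varphi$ are algebraically independent over $\mathbb F$. Then every nonzero solution $(f,g)\in\mathcal H\times\mathcal H'$ of (4.1) satisfies $r(f,g)<\kappa(f,g)$.*

In particular, a matching of size at least $2n$ that is ambiguous for a generic filter is ambiguous for every filter.

The difficulty in (ii) is that $f$ and $g$ may depend on $\varphi$. We measure this dependence with derivations. Let $\mathcal D$ be the complex vector space of derivations $\partial:\mathbb C\to\mathbb C$ that vanish on $\mathbb F$. They act entrywise on vectors and filters, coefficientwise on $\mathcal P$, and by the quotient rule on rational functions. They preserve $\mathcal H$ and $\mathcal H'$. A derivation may be prescribed arbitrarily on a set that is algebraically independent over $\mathbb F$ [12, Chapter VIII, §5].

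For $(f,g)\in\mathcal H\times\mathcal H'$, define the subspace
$$Y(f,g)=\{f\,\partial g-g\,\partial f:\ \partial\in\mathcal D\}\subset\mathcal P.$$
Before proving Theorem 4.2, we present two lemmas.

**Lemma 4.3.** *Let the values of $\varphi$ be algebraically independent over $\mathbb F$. For a matching of any size, every nonzero solution $(f,g)\in\mathcal H\times\mathcal H'$ of (4.1) satisfies*
$$r(f,g)+1\le\kappa(f,g)+\dim Y(f,g)\le2n.$$

**Proof.** Define linear maps on $\mathcal H\times\mathcal H'$ by
$$\Phi(f',g')=(\varphi[z^{a_l}f'-z^{b_l}g'])_{1\le l\le K},\qquad\Delta(f',g')=fg'-gf'.$$
Let $Z$ be the span of $(f,g)$ and all the pairs $(\partial f,\partial g)$. Applying $\partial$ to (4.1) gives
$$\big((\partial\varphi)[z^{a_l}f-z^{b_l}g]\big)_{1\le l\le K}=-\Phi(\partial f,\partial g).$$
As $\partial$ varies, $\partial\varphi$ runs through all filters. So the left side runs through a space of dimension $r(f,g)$. Since $\Phi(f,g)=0$, we get $r(f,g)\le\dim Z-1$.

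The kernel of $\Delta$ has dimension $\kappa(f,g)$, and $\Delta(Z)=Y(f,g)$. Both inequalities follow. □

For $c\in\mathbb C^K$, put $A_c=\sum_lc_lz^{a_l}$ and $B_c=\sum_lc_lz^{b_l}$. The maps $c\mapsto A_c$ and $c\mapsto B_c$ are injective.

**Lemma 4.4.** *Let $f,g\ne0$, and suppose that $A_cf=B_cg$ for some $c\ne0$. Then $fg\notin Y(f,g)$.*

**Proof.** Otherwise $\lambda=g/f$ satisfies $\partial\lambda=\lambda$ for some $\partial\in\mathcal D$. Put $c^{(i)}=\partial^ic$. Differentiating $A_c=\lambda B_c$ repeatedly gives
$$A_{c^{(i)}}-\lambda B_{c^{(i)}}=\lambda\sum_{j<i}\binom ijB_{c^{(j)}},\qquad i\ge0.\tag{4.2}$$
Let $k\ge1$ be the least integer with $c^{(k)}=\sum_{i<k}\gamma_ic^{(i)}$ for some scalars $\gamma_i$. The left side of (4.2) is linear in $c^{(i)}$, so
$$\sum_{j<k}\binom kjc^{(j)}=\sum_{i<k}\gamma_i\sum_{j<i}\binom ijc^{(j)}.$$
The vector $c^{(k-1)}$ has coefficient $k$ on the left and $0$ on the right. This contradicts the linear independence of $c^{(0)},\dots,c^{(k-1)}$. □

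**Proof of Theorem 4.2.** (i). If $pg=qf$, then $(f,g)=u\,(p,q)$ for a rational function $u$. So every linear relation among the $z^{a_l}p-z^{b_l}q$ also holds among the $z^{a_l}f-z^{b_l}g$. On a space of dimension $\kappa(p,q)$, the system (4.1) therefore reduces to $r(p,q)$ equations.

(ii). Write $r=r(f,g)$, $\kappa=\kappa(f,g)$, $Y=Y(f,g)$ and $\theta=\dim Y$. By Lemma 4.3,
$$r+1\le\kappa+\theta\le2n.\tag{4.3}$$
It suffices to show that $\theta=0$. Suppose that $\theta\ge1$. Since $r<K$, both $f$ and $g$ are nonzero.

Let $W=\operatorname{span}\{z^{a_l}f-z^{b_l}g\}$. The vectors $c$ with $A_cf=B_cg$ form a space of dimension $K-r\ge1$. Differentiating this identity and multiplying by $f$, we get
$$B_c\,(f\,\partial g-g\,\partial f)=f\,(A_{\partial c}f-B_{\partial c}g)\in fW.$$
By Lemma 2.2, $(K-r)+\theta-1\le r$. That is,
$$K+\theta-1\le2r.\tag{4.4}$$

Next, let $\Delta$ be as in Lemma 4.3, and let $X$ be the space of first components of elements of $\ker\Delta$. Since $f\ne0$, we have $\dim X=\kappa\ge1$. For $(f',g')\in\ker\Delta$, differentiating $fg'=gf'$ and multiplying by $f$ gives
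$$f'\,(f\,\partial g-g\,\partial f)=f\,\Delta(\partial f',\partial g').$$
We also have $f'\cdot fg=f\,\Delta(-f',0)$. Hence all products of $X$ and $Y+\mathbb Cfg$ lie in $f\,\Delta(\mathcal H\times\mathcal H')$, a space of dimension at most $2n-\kappa$. By Lemma 4.4, $\dim(Y+\mathbb Cfg)=\theta+1$. So Lemma 2.2 gives
$$2\kappa+\theta\le2n.\tag{4.5}$$

Combining (4.3), (4.4) and (4.5), we obtain
$$K+\theta-1\le2r\le2\kappa+2\theta-2\le2n+\theta-2.$$
Thus $K\le2n-1$, a contradiction. □

### 4.2. The number of coefficients

**Proof of Theorem 4.1.** We first prove the sufficiency statements in (i), (ii) and (iii). Let $K\ge2n$, and let $f,g$ satisfy (4.1), where $g$ is not a translate of $f$. For (i) and (ii), take $\mathcal H'=\mathcal H$. For (iii), take $\mathbb F=\mathbb Q$, and let $\mathcal H$ and $\mathcal H'$ be spanned by the monomials occurring in $f$ and in $g$, respectively. By Theorem 4.2(ii),
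$$r(f,g)\le\kappa(f,g)-1\le n-1.$$
Hence $K>2r(f,g)$, and $f,g\ne0$. By Theorem 2.1, the matching is not ordered, which settles the ordered case. The same theorem shows that $\lambda=g/f$ is not a scalar multiple of a monomial.

We claim that $\kappa(f,g)\le n-1$. Otherwise $\dim\mathcal H=n$ and $\lambda\mathcal H\subset\mathcal H'$. If $\mathcal H'=\mathcal H$, then multiplication by $\lambda$ has an eigenvector, so $\lambda$ is constant. In case (iii), $\lambda$ is a Laurent polynomial with $\operatorname{supp}\lambda+\operatorname{supp}f\subset\operatorname{supp}g$. As $|\operatorname{supp}f|=n\ge|\operatorname{supp}g|$, it has only one term. Both possibilities have been excluded.

Therefore $r(f,g)\le n-2$, and (2.1) gives $K\le3n-9$. This proves the sufficiency statements.

To finish (i), note that $Y(f,g)=\{0\}$ if $g=0$ or $g=z^hf$. For a nonzero solution of either kind, Lemma 4.3 gives $r(f,g)\le n-1$. Taking $g=0$, we see that a nonzero signal has at most $n-1$ vanishing coefficients. This is the statement on known positions.

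For the ordered matching $(l,2l)$, $1\le l\le2n-1$, the system (4.1) has a nonzero solution in $\mathcal H\times\mathcal H$. If $g=z^hf$, then Proposition 2.3(iii) gives $r(f,g)\ge2n-2\ge n$, a contradiction. So $2n-1$ ordered coefficients do not suffice.

For (iv), let
$$\mathcal H=\mathcal H'=\operatorname{span}\{p_0^iq_0^{n-1-i}:0\le i\le n-1\}.$$
This space has dimension $n$, because $p_0/q_0$ is not constant. It contains $up_0$ and $uq_0$ for every $u$ in the span of $p_0^iq_0^{n-2-i}$, $0\le i\le n-2$. So $\kappa(p_0,q_0)\ge n-1$. Apply Proposition 2.3(i) with $r=n-2$, and then Theorem 4.2(i). The resulting solution has $g/f=q_0/p_0$, so $g$ is not a translate of $f$.

For (v), the space $\mathcal H$ contains $up_0$ and $uq_0$ for all polynomials $u$ of degree at most $n-4$. So $\kappa(p_0,q_0)\ge n-3$. We argue in the same way, using parts (i) and (ii) of Proposition 2.3 with $r=n-4$. □

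**Remark 4.5.** For signals of length $n\ge8$ on $\mathbb Z$ and a generic filter, the least sufficient number of unordered coefficients lies between $3n-14$ and $3n-8$. We have not determined the additive constant for this particular space.

## 5. Stable recovery and examples

### 5.1. Stability

Let $S\subset\mathbb Z^d$ be a set of $N$ sampling positions. For a sequence $a=(a_1,\dots,a_{N-m})$ of distinct points of $S$, put $T_af=(Tf(a_l))_l$. Suppose that we receive $c=T_af+\varepsilon$, where $a$ is unknown. Choose a sequence $b$ and a signal $Rf\in\mathcal H$ that together minimize $\|T_b(Rf)-c\|$.

Let $\sigma$ be the smallest nonzero singular value among the finitely many maps $(f,g)\mapsto T_af-T_bg$. The following result is proved along the lines of [8, Theorem 3.1].

**Theorem 5.1.** *Consider an exponential or convolution frame for which $N-m$ unordered coefficients suffice. Then there is a constant $C$, depending only on the frame, $S$ and $m$, such that*
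$$\inf_{h\in\mathbb Z^d}\|Rf-\tau_hf\|\le C\|\varepsilon\|$$
*for all $f\in\mathcal H$, $a$ and $\varepsilon$. If the translations are isometries, we may take $C=2\sqrt2/\sigma$.*

**Proof.** The kernel of $(f,g)\mapsto T_af-T_bg$ is covered by the countably many subspaces $\{g=\tau_hf\}$. So it lies in one of them, say the one with $h=h(a,b)$.

By minimality, $\|T_af-T_b(Rf)\|\le2\|\varepsilon\|$. Hence $(f,Rf)$ is within $2\|\varepsilon\|/\sigma$ of a point $(f_0,\tau_hf_0)$ of the kernel. Since
$$Rf-\tau_hf=(Rf-\tau_hf_0)-\tau_h(f-f_0),$$
we get $\|Rf-\tau_hf\|\le2(1+\|\tau_h\|^2)^{1/2}\|\varepsilon\|/\sigma$. Only finitely many values $h(a,b)$ occur. □

### 5.2. Randomly generated and explicitly given frames

We conclude by showing that generic frames are easy to obtain.

**Proposition 5.2.** *The following frames are generic, almost surely in cases (i)–(iii).*

(i). *An exponential frame in which the coordinates of the $\xi_j$ are independent random variables without atoms, for example uniform on the unit circle.*

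(ii). *The exponential frame with $d=1$ given by the eigenvalues of a real or complex $n\times n$ matrix with independent entries without atoms.*

(iii). *A convolution frame on a fixed space $\mathcal H$, with independent filter values without atoms.*

(iv). *The exponential frame with $d=1$ and $\xi_j=e^{i\sqrt{\pi_j}}$, where the $\pi_j$ are distinct primes.*

(v). *The convolution frame with $\varphi(t)=e^{-\sqrt{\pi_t}}$, where the $\pi_t$, $t\in\mathbb Z^d$, are distinct primes and $\mathcal H$ has a basis with algebraic entries.*

**Proof.** A nonzero polynomial in independent random variables without atoms is almost surely nonzero, by induction on the number of variables. The field generated by the entries of a basis of $\mathcal H$ is countable, so only countably many polynomials have to be avoided. This proves (i) and (iii).

In (ii), the entries are almost surely algebraically independent. Every monic polynomial is a characteristic polynomial, so the coefficients of the characteristic polynomial are algebraically independent too. Hence so are its roots.

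Square roots of distinct primes are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem [2, Chapter 1], the exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent over the algebraic numbers. This proves (iv) and (v). □

## References

[1] A. Aldroubi, C. Cabrelli, U. Molter, S. Tang, Dynamical sampling, Appl. Comput. Harmon. Anal. 42 (2017) 378–401.

[2] A. Baker, Transcendental Number Theory, Cambridge University Press, 1975.

[3] R. Balan, E. Tsoukanis, G-invariant representations using coorbits: injectivity properties, arXiv:2310.16365.

[4] J. Cahill, J.W. Iverson, D.G. Mixon, D. Packer, Group-invariant max filtering, arXiv:2205.14039.

[5] M.L. Catalano-Johnson, The possible dimensions of the higher secant varieties, Amer. J. Math. 118 (1996) 355–361.

[6] I. Dokmanić, Permutations unlabeled beyond sampling unknown, IEEE Signal Process. Lett. 26 (2019) 823–827.

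[7] S. Haghighatshoar, G. Caire, Signal recovery from unlabeled samples, IEEE Trans. Signal Process. 66 (2018) 1242–1257.

[8] D.␣Han, F. Lv, W. Sun, Recovery of signals from unordered partial frame coefficients, Appl. Comput. Harmon. Anal. 44 (2018) 38–58.

[9] D. Han, W. Sun, Reconstruction of signals from frame coefficients with erasures at unknown locations, IEEE Trans. Inform. Theory 60 (2014) 4013–4025.

[10] X. Hong, M.C. Tsakiris, Toeplitz unlabeled sensing: algebraic theory, arXiv:2502.12778.

[11] X.-D. Hou, K.H. Leung, Q. Xiang, A generalization of an addition theorem of Kneser, J. Number Theory 97 (2002) 1–9.

[12] S. Lang, Algebra, revised third edition, Springer, New York, 2002.

[13] P. Marziliano, M. Vetterli, Reconstruction of irregularly sampled discrete-time bandlimited signals with unknown sampling locations, IEEE Trans. Signal Process. 48 (2000) 3462–3471.

[14] L. Peng, M.C. Tsakiris, Homomorphic sensing of subspace arrangements, Appl. Comput. Harmon. Anal. 55 (2021) 466–485.

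[15] M.C. Tsakiris, L. Peng, Homomorphic sensing, in: Proceedings of the 36th International Conference on Machine Learning, 2019, arXiv:1901.07852.

[16] J. Unnikrishnan, S. Haghighatshoar, M. Vetterli, Unlabeled sensing with random linear measurements, IEEE Trans. Inform. Theory 64 (2018) 3237–3253.
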